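\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\supp}{{\tt supp}}
\newcommand{\clip}{{\tt clip}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\begin{center}
{\bf\LARGE Counting the Stages of Adversarially Robust\\[4pt] Sparse PCA beyond the Spiked Model}

\vspace*{.2in}
Claude. Autonomous unpublished manuscript
\end{center}

\begin{abstract}
For a spiked covariance with strong and weak signals, He, Wang and Yang describe three stages through which the robust sparse principal component passes as a feature-wise adversary grows stronger. We study how far such an orderly picture extends. Let $k$ be the sparsity level. Suppose that the covariance equals the identity outside $k$ features, has leading eigenvalue $1+\lambda$, and has all other eigenvalues within $\epsilon\lambda$ of one, with $\epsilon$ bounded away from one. Consider the budgets at which the worst-case variance retains a fixed fraction $\gamma$ of the gap between $1+\epsilon\lambda$ and $1+\lambda$, and put $s=\gamma^{-4}\epsilon^2(k-1)$. We prove that at most $s$ features absent at one such budget can be present at a larger one, and that at most $k^{O(1)}2^{s+O(\log^3(s+2))}$ supports occur. Conversely, if $\epsilon\lambda\le1$, then for every positive integer $b<\epsilon^2(k-1)$ we construct an instance in which $b$ features are selected in all $2^b$ combinations. Hence, as $\gamma\to1$, the exact threshold for nested supports is $\epsilon=1/\sqrt{k-1}$, and the worst-case number of supports has exponent $\epsilon^2k$. The same method shows that the longest Lasso path with $k$ predictors and a Gram matrix of condition number at most a fixed $\kappa$ has $2^{(\frac{\kappa-1}{\kappa+1})^2k+O(\log^3k)}$ linear segments.
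\end{abstract}

\section{Introduction}

This paper asks how many different sets of features a robust sparse principal component can select as its adversary grows stronger. The setting is sparse PCA with Non-Oblivious Adversarial Perturbations (sparse PCA-NOAP), introduced by \citet{he2024}. In its feature-wise version, one chooses a vector $v$ from $\mathcal V_k:=\{v\in\R^d:\|v\|_2=1,\ \|v\|_0\le k\}$. An adversary then moves each column of the sample matrix $X\in\R^{n\times d}$ by at most $\rho$ in $\ell_2$-norm. With $\Sigma=X^\top X/n$ and $r=\rho/\sqrt n$, the variance that survives is
\[
\min_{\|E\|_{1\to2}\le\rho}\ \frac1n\|(X+E)v\|_2^2=\Big(\sqrt{v^\top\Sigma v}-r\|v\|_1\Big)_+^2;
\]
see \citet[Section 2.2]{he2024}. We therefore study
\begin{equation}\label{eq:main}
F(r):=\max_{v\in\mathcal V_k}\ \sqrt{v^\top\Sigma v}-r\|v\|_1,\qquad r>0,
\end{equation}
where $\Sigma\succeq0$ may be a sample or a population covariance. Any global maximizer is called a \emph{robust component at level $r$}.

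Theorem 5 of \citet{he2024} treats $\Sigma=I+\lambda v_*v_*^\top$, where $v_*$ has a few strong entries and many weak ones. It describes three stages: all of $v_*$ is recovered, then only the strong part, and then the signal is lost. The authors suggest that this response to the adversary can indicate which features are more significant, and can help when the sparsity level is unknown. Since a covariance is rarely exactly spiked, two questions arise. \textbf{(Q1)} \emph{How far from the spiked model do the supports stay nested, so that the adversary ranks the features?} \textbf{(Q2)} \emph{Beyond that point, how many supports can occur?}

\textbf{Contributions and paper organization:} We measure the departure from the spiked model by a relative spectral error $\epsilon<1$, confined to $k$ features (Assumption~\ref{as:model}). We consider the levels at which the worst-case variance retains a fraction $\gamma$ of the eigengap, and write $s=\gamma^{-4}\epsilon^2(k-1)$.
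\textbf{1.} Section~\ref{sec:upper} proves that at most $s$ features can re-enter between two such levels. For fixed $\gamma$ and $\epsilon$ bounded away from one, it bounds the number of supports by $k^{O(1)}2^{s+O(\log^3(s+2))}$.
\textbf{2.} Section~\ref{sec:lower} gives examples, for $\epsilon\lambda\le1$, with $b$ re-entering features and $2^b$ supports whenever $1\le b<\epsilon^2(k-1)$. Thus the re-entry bound and the exponent are sharp, including the leading constant, as $\gamma\to1$. A further example shows that confinement to $k$ features cannot be dropped.
\textbf{3.} Section~\ref{sec:lasso} determines the exact exponential growth rate of the longest Lasso path at every fixed condition number. Section~\ref{sec:summary} lists open questions, and all proofs are in the appendices.

\textbf{Notation:} Unmarked norms are Euclidean for vectors and spectral for matrices. We write $[k]=\{1,\dots,k\}$, $\one$ for the all-ones vector, $\one_B$ for the indicator of $B$, and $x_+$ for the entrywise positive part. Subscripts $x_B$ and $A_{BB}$ denote restriction. The relation $z\in\partial\|u\|_1$ means that $\|z\|_\infty\le1$ and $z_j=\operatorname{sgn}(u_j)$ whenever $u_j\ne0$. The map $\clip$ projects each entry onto $[-1,1]$. Logarithms have base two, and $2\le k\le d$ throughout.

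\subsection{Literature Review}

\textbf{Penalized and robust sparse PCA.} For $k=d$, problem~\eqref{eq:main} is the $\ell_1$-penalized PCA of \citet{journee2010}, who give a first-order method for a fixed penalty. \citet{he2024} derive it from an adversarial model, propose mixed-integer formulations, and describe the three stages above. \citet{kumar2026} study the recovery of a sparse leading eigenvector outside the spiked identity model. \emph{Our concern is instead the whole family of supports of global maximizers, for which we know of no earlier bound in terms of the spectrum.}

\textbf{Complexity of solution paths.} Exponentially long paths are known for linear complementarity problems \citep{murty1978,fathi1979} and support vector machines \citep{gartner2012}. \citet{mairal2012} show that the longest Lasso path with $k$ predictors has $(3^k+1)/2$ segments when conditioning is unrestricted, and \citet{sharma2026} realizes that path with polynomially many bits. On the positive side, Lasso supports are nested under the positive cone condition \citep{efron2004}, or when the inverse Gram matrix is diagonally dominant \citep{duan2011}. \citet{li2018} prove a polynomial bound for randomly perturbed designs. They use the fact that a coordinate which switches during a short interval must stay near its threshold, and our upper bound starts from the same observation. \emph{Our bounds are deterministic and give the exponent as a function of the spectrum. They also apply to the nonconvex problem~\eqref{eq:main}, whose maximizers need not vary continuously.}

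\section{Upper Bounds near the Spiked Model}\label{sec:upper}

\subsection{The model and its informative levels}

\begin{assumption}\label{as:model}
The matrix $\Sigma=I+\lambda(v_*v_*^\top+\Delta)$ is positive semidefinite, where $\lambda>0$, $\|v_*\|=1$, and $\Delta$ is symmetric with $\Delta v_*=0$ and $\|\Delta\|\le\epsilon<1$. For some set $S_*$ of $k$ features, $v_*$ vanishes outside $S_*$ and $\Delta$ vanishes outside $S_*\times S_*$.
\end{assumption}

The case $\epsilon=0$ contains the spiked model of \citet{he2024}. The support condition is automatic when $k=d$, that is, when feature selection is left entirely to the adversary. The condition $\Delta v_*=0$ only says that $v_*$ is the leading eigenvector. Indeed, suppose that a covariance differs from a spiked matrix of strength $\lambda_0$ only on $S_*\times S_*$, and by at most $\delta\lambda_0$ in norm, where $\delta<1/2$. By Weyl's inequality it satisfies Assumption~\ref{as:model} with $\epsilon=\delta/(1-\delta)$.

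For $\gamma\in(0,1)$, call a level $r$ \emph{$\gamma$-informative} if
\begin{equation}\label{eq:informative}
F(r)\ge\sqrt{1+\lambda\mu_\gamma},\qquad \mu_\gamma:=\epsilon+\gamma(1-\epsilon).
\end{equation}
In words, the worst-case variance exceeds the noise level $1+\epsilon\lambda$ by at least a fraction $\gamma$ of the gap $(1-\epsilon)\lambda$. These levels form an interval with left endpoint $0$. Substituting $v_*$ into \eqref{eq:main} shows that it contains every
\[
0<r\le\frac{(1-\gamma)(1-\epsilon)\lambda}{2\sqrt{(1+\lambda)k}},
\]
which is the scale of the recovery stage in \citet{he2024}. Suppose in addition that $k_1$ entries carry more than half of the squared norm of $v_*$, that $\epsilon\le1/16$, and that $\gamma=1/4$. Substituting the normalized strong part shows that the interval extends at least to $\lambda/(16\sqrt{(1+\lambda)k_1})$, the scale of their robust stage.

\subsection{Re-entering features and the number of supports}

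From now on, put
\[
s:=\gamma^{-4}\epsilon^2(k-1).
\]

\begin{theorem}\label{thm:reentry}
Suppose Assumption~\ref{as:model} holds. Let $\widehat v'$ and $\widehat v$ be robust components at $\gamma$-informative levels $r'<r$, respectively. Then
\[
|\supp(\widehat v)\setminus\supp(\widehat v')|\le s .
\]
In particular, if $\epsilon\sqrt{k-1}<\gamma^2$, the support can only shrink as $r$ increases through the $\gamma$-informative levels.
\end{theorem}

Appendix~\ref{app:reentry} proves this by restricting the two optimality conditions to a plane containing both solutions. A re-entering feature requires a large entry in the part of $\Sigma$ that maps out of this plane, and eigenvalue interlacing bounds the size of that part.

Theorem~\ref{thm:reentry} allows the $s$ exceptional features to change from one pair of levels to another, which suggests a count of about $\binom ks$. The next theorem shows that the count is at most about $2^s$.

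\begin{theorem}\label{thm:count}
Suppose Assumption~\ref{as:model} holds with $\epsilon\le\bar\epsilon<1$. The robust components at $\gamma$-informative levels have at most
\[
k^{C}\,2^{\,s+C\log^3(s+2)}
\]
distinct supports, where $C$ depends only on $\gamma$ and $\bar\epsilon$.
\end{theorem}

The proof, in Appendix~\ref{app:count}, considers a family of solutions on which $m$ sign decisions are still open, and has three steps. Step 1 selects at most $m$ reference solutions. Every other solution has at most about $\sqrt{ms}$ of these decisions near their threshold, relative to its distance from some reference. Step 2 uses a few fixed-point iterations to sort the solutions into a small number of classes, on each of which all other decisions are constant. Step 3 repeats the reduction $m\mapsto\sqrt{ms}$ until only about $s$ decisions remain.

\section{Matching Constructions}\label{sec:lower}

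\subsection{Exponentially many stages}

\begin{theorem}\label{thm:lower}
Let $\lambda,r_0>0$ and $\epsilon,\gamma\in(0,1)$, with $\epsilon\lambda\le1$. Let $|S_*|=k$, let $B\subset S_*$ have $b\ge1$ elements, and let $v$ be a unit vector that is positive on $S_*\setminus B$ and zero elsewhere. Suppose that
\begin{equation}\label{eq:budget}
b<\epsilon^2\big(k-\|v\|_1^2\big).
\end{equation}
Then some $\Sigma$ satisfying Assumption~\ref{as:model}, with $v_*$ arbitrarily close to $v$, has the following property. For each $T\subseteq B$ there is a $\gamma$-informative level $r_T<r_0$ at which every robust component has support $S_*\setminus T$. Moreover, $r_B<r_\emptyset$.

A vector $v$ satisfying \eqref{eq:budget} exists whenever $b<\epsilon^2(k-1)$.
\end{theorem}

The condition $\epsilon\lambda\le1$ serves only to keep $\Sigma$ positive semidefinite. Since $r_B<r_\emptyset$, all $b$ features are discarded at one level and selected at a larger one. The construction, in Appendix~\ref{app:lower}, has two ingredients. A rank-two coupling cancels the first-order effect of the adversary on $B$, and uses almost all of the allowance $\epsilon$. An arbitrarily weak coupling within $B$ then drives these features through all of their subsets.

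Let $N(k,\epsilon,\gamma)$ be the largest number of supports at $\gamma$-informative levels under Assumption~\ref{as:model}. For fixed $\gamma$ and $0<\epsilon\le\bar\epsilon<1$, Theorems~\ref{thm:reentry}--\ref{thm:lower} give three regimes.

\noindent\textbf{1. Nested regime.} Supports are always nested if $\epsilon\sqrt{k-1}<\gamma^2$, and need not be if $\epsilon\sqrt{k-1}>1$.

\noindent\textbf{2. Polynomial regime.} $N(k,\epsilon,\gamma)=k^{O(1)}$ if and only if $\epsilon=O(\sqrt{(\log k)/k})$.

\noindent\textbf{3. Exponential regime.} For fixed $\epsilon$,
\[
\epsilon^2\le\liminf_{k\to\infty}\frac{\log N(k,\epsilon,\gamma)}k\le\limsup_{k\to\infty}\frac{\log N(k,\epsilon,\gamma)}k\le\frac{\epsilon^2}{\gamma^4}.
\]

Exponential behavior also occurs close to the particular matrices of the three-stage theorem.

\begin{corollary}\label{cor:strongweak}
Let $v_0$ have $k_1\le k/100$ entries equal to $\sqrt{c/k_1}$ and $k-k_1$ entries equal to $\sqrt{(1-c)/(k-k_1)}$, where $1/2<c<1$, and let its other entries vanish. Let $\lambda,r_0>0$ and $0<\delta\le\min\{1,1/\lambda\}$. There is a covariance $\Sigma$ with
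\[
\|\Sigma-(I+\lambda v_0v_0^\top)\|\le\delta\lambda
\]
whose robust components have at least $2^{\lfloor\delta^2k/16\rfloor}$ distinct supports at levels $r<r_0$. All of these supports are contained in $\supp(v_0)$.
\end{corollary}

The proof is in Appendix~\ref{app:strongweak}.

\begin{remark}
These examples concern supports. At the levels $r_T$, the robust components are all close to $\pm v_*$, so there is no conflict with vector recovery. The examples are also finely tuned, and we make no claim about typical sample covariances.
\end{remark}

\subsection{A binding sparsity constraint}

If the departure from the spiked model is not confined to $k$ features, the cardinality constraint can bind. In that case no positive tolerance preserves nestedness.

\begin{proposition}\label{prop:binding}
Let $2\le k<d$ and $\lambda,r_0>0$, and let $e_1$ be the first coordinate vector. Every neighborhood of $I+\lambda e_1e_1^\top$ contains a covariance for which each of the $\binom{d-1}{k-1}$ sets of $k$ features containing feature $1$ is the support of a robust component at some level $r<r_0$.
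\end{proposition}

The proof is in Appendix~\ref{app:binding}.

\subsection{Consequences for the Lasso}\label{sec:lasso}

The counting argument and the construction both transfer to the Lasso,
\begin{equation}\label{eq:lasso}
\min_{x\in\R^k}\ \tfrac12\|Ax-y_0\|^2+\vartheta\|x\|_1,\qquad\vartheta>0 .
\end{equation}
Here they cover the entire path, and the factor $\gamma^{-4}$ disappears.

\begin{theorem}\label{thm:lasso}
Let $M(k,\kappa)$ be the largest number of linear segments of the solution path of \eqref{eq:lasso}, over all $y_0$ and all $A$ for which $A^\top A\succ0$ has condition number at most $\kappa$. With $\epsilon=(\kappa-1)/(\kappa+1)$,
\[
2^{\,\epsilon^2k-1}\le M(k,\kappa)\le k^C\,2^{\,\epsilon^2k+C\log^3(\epsilon^2k+2)},
\]
where $C$ depends only on an upper bound for $\kappa$. In particular, for each fixed $\kappa\ge1$,
\[
\lim_{k\to\infty}\frac{\log M(k,\kappa)}k=\Big(\frac{\kappa-1}{\kappa+1}\Big)^2 .
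\]
\end{theorem}

The proof is in Appendix~\ref{app:lasso}. For example, at $\kappa=2$ the worst case is $2^{k/9+o(k)}$, whereas the general bound of \citet{mairal2012} is $(3^k+1)/2$.

\section{Summary and Future Directions}\label{sec:summary}

Under Assumption~\ref{as:model} and at informative levels, the quantity $\epsilon^2k$ governs the worst-case response of the robust component to its adversary. It gives the number of features that can re-enter and, up to lower-order terms, the logarithm of the number of supports. Our upper and lower bounds for it differ by the factor $\gamma^{-4}$.

Three questions remain. First, we have not determined the exact exponent for fixed $\gamma<1$. Second, our upper bounds do not cover levels at which the worst-case variance is below the noise level. Third, we do not know whether the smoothed bound of \citet{li2018} has an analogue for the nonconvex problem~\eqref{eq:main}.

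\appendix

\section{Proofs in Section~\ref{sec:upper}}

In this appendix, $C$ denotes a constant that depends only on $\gamma$ and on an upper bound $\bar\epsilon<1$ for $\epsilon$. Its value may change between occurrences.

\subsection{Proof of Theorem~\ref{thm:reentry}}\label{app:reentry}

Identify $S_*$ with $[k]$, and let $\Gamma=v_*v_*^\top+\Delta$ act on $\R^k$. Call $(\mu,u,z)$ a \emph{stationary triple} if
\begin{equation}\label{eq:triple}
(\Gamma-\mu I)u=z\in\partial\|u\|_1,\qquad \ip{v_*}u>0,\qquad \mu\ge\mu_\gamma .
\end{equation}
Such a triple has $u^\top(\Gamma-\mu I)u=\|u\|_1>0$, so $\mu<1$.

\begin{lemma}\label{lem:kkt}
Let $\widehat v$ be a robust component at a $\gamma$-informative level $r$, and put
\[
\sigma=\sqrt{\widehat v^\top\Sigma\widehat v},\qquad \mu=\frac{\sigma F(r)-1}\lambda,\qquad\theta=\frac{\sigma r}\lambda .
\]
Then $\supp(\widehat v)\subseteq S_*$. After replacing $\widehat v$ by $-\widehat v$ if necessary, $(\mu,\widehat v/\theta,z)$ is a stationary triple for some $z$. A robust component at a smaller level has a strictly larger $\mu$.
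\end{lemma}

\begin{proof}
Write $F=F(r)>1$ and $\widehat v=v_1+v_2$, with $v_1$ supported on $S_*$ and $v_2$ on its complement. By homogeneity,
\begin{equation}\label{eq:homog}
\sqrt{w^\top\Sigma w}\le F\|w\|+r\|w\|_1\quad\text{for all $w$ supported on }S_* .
\end{equation}
The triangle inequality in $\R^2$ gives $\sigma\le(F^2\|v_1\|^2+\|v_2\|^2)^{1/2}+r\|v_1\|_1$. Hence $F^2\le F^2\|v_1\|^2+\|v_2\|^2$, which forces $v_2=0$.

By Cauchy--Schwarz, $\ip{\Sigma\widehat v/\sigma}w$ is at most the right side of \eqref{eq:homog}, with equality at $w=\widehat v$. Thus $\Sigma\widehat v/\sigma$ is a subgradient of that convex function at $\widehat v$. This means that $\Sigma\widehat v=\sigma F\widehat v+\sigma rz$ with $z\in\partial\|\widehat v\|_1$, or equivalently $(\Gamma-\mu I)\widehat v=\theta z$. Since $\sigma\ge F$, condition \eqref{eq:informative} gives $\mu\ge\mu_\gamma$. Also $\widehat v^\top\Gamma\widehat v>\mu>\epsilon$, so $\ip{v_*}{\widehat v}\ne0$.

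Finally, let $\widehat v'$ be optimal at $r'<r$. Adding the two optimality inequalities gives $\|\widehat v'\|_1\ge\|\widehat v\|_1$. Therefore $\sigma'-\sigma\ge r'(\|\widehat v'\|_1-\|\widehat v\|_1)\ge0$. Since $F(r')>F(r)$, we get $\mu'>\mu$.
\end{proof}

The next lemma is the main estimate. Its tolerance $\eta$ is needed for Theorem~\ref{thm:count}.

\begin{lemma}\label{lem:two}
There is $C_0=C_0(\gamma,\bar\epsilon)\ge4$ with the following property. Let $(\mu,u,z)$ and $(\mu',u',z')$ be distinct stationary triples with $\mu\le\mu'$. Put $D=\|z-z'\|+|\mu-\mu'|$, and let $0\le\eta\le1/(C_0k^2)$. Suppose that each $j\in B\subseteq[k]$ has a sign $\varsigma_j\in\{\pm1\}$ with
\[
\varsigma_jz_j\ge1-\eta D,\qquad \varsigma_ju'_j\le\eta D .
\]
Then $|B|\le s+C_0k^2\eta$.
\end{lemma}

\begin{proof}
\textbf{Step 1: coordinates in a plane.} Let $\Pi$ be a two-dimensional subspace containing $u$ and $u'$. Let $f,g$ be orthonormal eigenvectors of the compression of $\Gamma$ to $\Pi$, with eigenvalues $\nu_1\ge\nu$. Cauchy interlacing and \eqref{eq:triple} give $|\nu|\le\epsilon$ and $\mu'<\nu_1\le1$. The numbers
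\[
p=\nu_1-\mu,\quad q=\mu-\nu,\quad p'=\nu_1-\mu',\quad q'=\mu'-\nu
\]
are positive, and $\mu\ge\mu_\gamma$ implies
\begin{equation}\label{eq:pq}
p'\le p\le1,\qquad p+q=p'+q'\le1-\nu,\qquad \gamma(1-\nu)\le q\le q'\le2 .
\end{equation}
The set $\{w\in\Pi:w^\top\Gamma w>\epsilon\|w\|^2\}$ consists of two opposite convex cones. Neither $\ip f\cdot$ nor $\ip{v_*}\cdot$ vanishes on it. Hence $u$ and $u'$ lie in the same cone. After choosing the signs of $f$ and $g$, we may write
\[
x:=\vartheta u=f+\xi g,\qquad x':=\vartheta'u'=f+\xi'g,\qquad\vartheta,\vartheta'>0,\quad\xi\ge0 .
\]
From $(\Gamma-\mu I)x=\vartheta z$ we obtain
\begin{equation}\label{eq:coords}
\vartheta\ip zf=p,\qquad\vartheta\ip zg=-q\xi,\qquad\vartheta\|x\|_1=p-q\xi^2>0,
\end{equation}
and likewise with primes. Consequently,
\begin{equation}\label{eq:easy}
\ip zg\le0,\qquad\ip zf\ge\|x\|_1\ge1,\qquad\vartheta\le1,\qquad\|x'\|^2=1+\xi'^2\le1/\gamma .
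\end{equation}

\textbf{Step 2: comparison of the two triples.} Both $\xi^2$ and $\xi'^2$ are less than $p/q$, so $p-q\xi\xi'>0$. The subgradient inequalities $\ip{z'}x\le\ip zx$ and $\ip z{x'}\le\ip{z'}{x'}$ read
\begin{equation}\label{eq:sandwich}
\frac{p'-q'\xi\xi'}{p-q\xi^2}\le\frac{\vartheta'}\vartheta\le\frac{p'-q'\xi'^2}{p-q\xi\xi'} .
\end{equation}
Comparing the outer terms gives $(\xi-\xi')(p'q\xi-pq'\xi')\le0$, that is,
\begin{equation}\label{eq:xi}
0\le\frac{p'q}{pq'}\,\xi\le\xi'\le\xi .
\end{equation}
If $\mu=\mu'$, then \eqref{eq:xi} and \eqref{eq:sandwich} give $\xi=\xi'$ and $\vartheta=\vartheta'$, so the triples coincide. Thus $\mu<\mu'$. By \eqref{eq:xi}, $q'\xi'^2\ge(p'/p)q\xi\xi'$, so the last term of \eqref{eq:sandwich} is at most $p'/p$. Hence
\begin{equation}\label{eq:t}
1>t:=1-\frac{\vartheta'}\vartheta\ge\frac{\mu'-\mu}p>0 .
\end{equation}
Put $\alpha=(\xi-\xi')/(\vartheta t)$. Since $pq'-p'q=(\mu'-\mu)(p+q)$, relations \eqref{eq:coords}, \eqref{eq:xi} and \eqref{eq:t} yield
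\begin{equation}\label{eq:alpha}
0\le\alpha\le\frac{\xi(p+q)}{\vartheta q'}=|\ip zg|\,\frac{p+q}{qq'} .
\end{equation}

\textbf{Step 3: the component outside the plane.} The vector $h=(\Gamma-\nu I)g$ is the component of $\Gamma g$ orthogonal to $\Pi$, so $\|h\|\le1$. Suppose $h\ne0$, and let $\Gamma_3$ be the compression of $\Gamma$ to $\operatorname{span}(f,g,h)$. By interlacing, its eigenvalues satisfy $-\epsilon\le l_3\le\nu\le l_2\le\epsilon<l_1\le1$. In the basis $f,g,h/\|h\|$, the second row of $\Gamma_3-\nu I$ is $(0,0,\|h\|)$. Therefore
\[
(p+q)\|h\|^2=-\det(\Gamma_3-\nu I)=(l_1-\nu)(l_2-\nu)(\nu-l_3)\le(1-\nu)(\epsilon^2-\nu^2).
\]
The resulting bound on $\|h\|$ also holds if $h=0$. Together with \eqref{eq:pq} and \eqref{eq:alpha}, it gives
\begin{equation}\label{eq:key}
\alpha^2\|h\|^2\le\frac{\epsilon^2-\nu^2}{\gamma^4(1-\nu)^2}\,\ip zg^2\le\frac{\epsilon^2}{\gamma^4(1-\epsilon^2)}\,\ip zg^2 .
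\end{equation}
The last step uses $\epsilon^2(1-\nu)^2-(1-\epsilon^2)(\epsilon^2-\nu^2)=(\nu-\epsilon^2)^2$.

Subtracting the equations for $x$ and $x'$ gives
\begin{equation}\label{eq:chord}
\vartheta z-\vartheta'z'=(\xi-\xi')h-qx+q'x' .
\end{equation}
Equivalently,
\[
\frac{z-z'}t=\alpha(h-qg)+\frac{\mu'-\mu}{\vartheta t}\,x'-z' .
\]
Here $\alpha\|h\|+\alpha q\le C\sqrt k$ by \eqref{eq:pq}, \eqref{eq:alpha} and \eqref{eq:key}. Also $(\mu'-\mu)/(\vartheta t)\le p/\vartheta=\ip zf\le\sqrt k$. Using \eqref{eq:easy} and \eqref{eq:t}, we conclude that $D\le C\sqrt k\,t$.

\textbf{Step 4: the size of $B$.} Let $b=|B|\ge1$ and $e=\eta D/t\le C\sqrt k\,\eta$. If $C_0$ is large enough, then $e\le1/(6k)$. For $j\in B$ we have
\[
\varsigma_jz_j\ge1-et>0,\qquad \varsigma_jx_j\ge0,\qquad\varsigma_jx'_j\le\vartheta et .
\]
Thus \eqref{eq:chord} gives $\varsigma_j(\xi-\xi')h_j\ge\vartheta(1-et)-\vartheta'-2\vartheta et=\vartheta t(1-3e)$. It follows that
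\begin{equation}\label{eq:hlarge}
\alpha^2\|h\|^2\ge(1-3e)^2b,
\end{equation}
and in particular $\alpha\ge1/2$.

For $j\in B$ we also have $z_j(x_j-x'_j)\ge-\vartheta et$, so $z_jg_j\ge-e/\alpha\ge-2e$. By \eqref{eq:easy}, $z_jf_j=z_jx'_j-\xi'z_jg_j\le Ce$. Let $\widetilde z$ be $z$ with its entries in $B$ set to zero. Summing over $B$ and using \eqref{eq:easy} again,
\[
|\ip zg|\le|\ip{\widetilde z}g|+2ke,\qquad\ip{\widetilde z}f\ge1-Cke .
\]
Since $\ip{\widetilde z}f^2+\ip{\widetilde z}g^2\le\|\widetilde z\|^2\le k-b$, this gives $\ip zg^2\le k-1-b+Ck^{3/2}e$. Insert this bound and \eqref{eq:hlarge} into \eqref{eq:key}, and multiply by $1-\epsilon^2$:
\[
b\le(1-\epsilon^2+\gamma^{-4}\epsilon^2)\,b\le s+Ck^{3/2}e\le s+Ck^2\eta .
\]
The last constant does not depend on $C_0$, so enlarging $C_0$ completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:reentry}]
By Lemma~\ref{lem:kkt}, $\widehat v$ and $\widehat v'$ give stationary triples with $\mu<\mu'$. Apply Lemma~\ref{lem:two} with $B=\supp(\widehat v)\setminus\supp(\widehat v')$, $\varsigma_j=z_j$ and $\eta=0$.
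\end{proof}

\subsection{Proof of Theorem~\ref{thm:count}}\label{app:count}

We state the counting argument separately, since it is used again for the Lasso. A \emph{test} is a pair $(j,\varsigma)\in[k]\times\{\pm1\}$. It \emph{passes} at $y\in\R^k$ if $\varsigma y_j>1$, and its \emph{margin} is $|\varsigma y_j-1|$. The \emph{pattern} of $y$ is the set of tests that pass.

\begin{lemma}\label{lem:count}
Let $\mathcal P$ be a set with a map $y:\mathcal P\to\R^k$, and put $z=\clip(y)$. Let $D$ be a symmetric function with $D(\pi,\pi')\ge\|z(\pi)-z(\pi')\|$. Let $\bar s,\ell\ge1$ be integers, let $\eta>0$, and let $W$ be a matrix with $\|W\|\le1$ and $\|W\|^\ell\le\eta/4$. Assume:
\begin{enumerate}
\item[(H1)] For distinct $\pi,\pi'$, at most $\bar s$ tests have margin at most $\eta D(\pi,\pi')$ at both $y(\pi)$ and $y(\pi')$.
\item[(H2)] For each $\pi_0$ there is an affine subspace $\mathcal L$ of dimension at most two such that, for all $\pi$, the vector $y(\pi)-Wz(\pi)$ is within distance $\eta D(\pi,\pi_0)/(4\ell)$ of $\mathcal L$.
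\end{enumerate}
Then the logarithm of the number of patterns is at most $\bar s+O\big(\ell(\log k+\log^2(2\bar s))\big)$, with an absolute implied constant.
\end{lemma}

\begin{proof}
Keep one point for each pattern, so that $\mathcal P$ is finite. A test is \emph{open} on $\mathcal Q\subseteq\mathcal P$ if it passes at some point of $\mathcal Q$ and fails at another. Let $N(m)$ be the largest size of a subset with at most $m$ open tests. Clearly $N(m)\le2^m$. We claim that
\begin{equation}\label{eq:rec}
N(m)\le(5m)^{4\ell}\,N\big(\lfloor\sqrt{m\bar s}\rfloor\big)\qquad\text{for }\bar s<m\le2k .
\end{equation}
Fix $\mathcal Q$ and a set $U$ of $m$ tests containing its open tests. Put $m'=\lfloor\sqrt{m\bar s}\rfloor+1\le m$.

\textbf{Step 1: reference points.} For $\pi\in\mathcal Q$, let $J(\pi)$ consist of $m'$ tests in $U$ with the smallest margins, and let $h(\pi)$ be the largest of these margins. Process the points in nondecreasing order of $h$. Declare $\pi$ a \emph{reference} if $|J(\pi)\cap J(\pi_0)|\le\bar s$ for every earlier reference $\pi_0$.

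As in the Johnson bound for codes \citep{johnson1962}, the vectors $\one_{J(\pi)}-(m'/m)\one$ of the references have pairwise inner products at most $\bar s-m'^2/m<0$. They lie in a space of dimension $m-1$, so there are at most $m$ references.

Assign each other point $\pi$ to an earlier reference $\pi_0$ with $|J(\pi)\cap J(\pi_0)|>\bar s$. Since $h(\pi_0)\le h(\pi)$, (H1) forces $h(\pi)>\eta D(\pi,\pi_0)$. Thus
\begin{equation}\label{eq:few}
\text{at most $m'-1$ tests in $U$ have margin at most $\eta D(\pi,\pi_0)$ at $y(\pi)$.}
\end{equation}

\textbf{Step 2: classes around a reference.} Fix a reference $\pi_0$ and its subspace $\mathcal L$. Let $w(\pi)$ be the point of $\mathcal L$ nearest to $y(\pi)-Wz(\pi)$. Define a coordinatewise map $\psi$ as follows. If $j$ occurs in a test of $U$, let $\psi_j=\clip$. Otherwise $y_j$ stays in one of $(-\infty,-1)$, $[-1,1]$, $(1,\infty)$ throughout $\mathcal Q$, and we let $\psi_j$ be the affine function that agrees with $\clip$ there. Then $\psi$ is $1$-Lipschitz, and $\psi(y(\pi))=z(\pi)$ on $\mathcal Q$. For $w\in\mathcal L$, set
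\[
Y_1(w)=w+Wz(\pi_0),\qquad Y_{i+1}(w)=w+W\psi(Y_i(w)).
\]
Induction on $i$ gives $\|Y_i(w(\pi))-y(\pi)\|\le(\|W\|^i+i\eta/(4\ell))D(\pi,\pi_0)$. Hence
\begin{equation}\label{eq:approx}
\|Y_\ell(w(\pi))-y(\pi)\|\le\tau(\pi):=\tfrac12\eta D(\pi,\pi_0).
\end{equation}
The \emph{type} of $\pi$ is the list of signs, in $\{-,0,+\}$, of the $2m$ numbers
\[
\varsigma[Y_\ell(w(\pi))]_j-1\pm\tau(\pi),\qquad(j,\varsigma)\in U .
\]
By the standard face count for hyperplane arrangements, $2m$ affine functions of at most three variables have at most $\sum_{i\le3}2^i\binom{2m}i\le(5m)^3$ sign vectors. At most $m$ coordinates of $\psi$ are not affine. So each set on which $Y_i$ is affine splits into at most $(5m)^3$ sets on which $Y_{i+1}$ is affine. Applying the face count once more, in the variables $(w,\tau)$, shows that there are at most $(5m)^{3\ell}$ types.

Consider the points of one type that are assigned to $\pi_0$. By \eqref{eq:approx}, a test with $|\varsigma[Y_\ell]_j-1|>\tau$ has the same outcome at all of them. Every other test in $U$ has margin at most $2\tau(\pi)$ at each such $\pi$. By \eqref{eq:few}, this class has at most $m'-1$ open tests. Therefore $|\mathcal Q|\le m+m(5m)^{3\ell}N(m'-1)$, which proves \eqref{eq:rec}.

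\textbf{Step 3: iteration.} If $2k\le\bar s$, there is nothing to prove. Otherwise set $m_0=2k$ and $m_{i+1}=\lfloor\sqrt{m_i\bar s}\rfloor$, so that $m_i\le\bar s\,(2k)^{2^{-i}}$. The integer $m_i$ is at most $\bar s$ as soon as $(2k)^{2^{-i}}<1+1/\bar s$. Thus the first index $i_*$ with $m_{i_*}\le\bar s$ is $O(\log(2\bar s)+\log\log(2k))$. By \eqref{eq:rec},
\[
\log N(2k)\le\bar s+4\ell\sum_{i<i_*}\log(5m_i)\le\bar s+4\ell\big(i_*\log(5\bar s)+2\log(2k)\big).
\]
The lemma follows because $\log(2\bar s)\log\log(2k)=O(\log^2(2\bar s)+\log k)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:count}]
By Lemma~\ref{lem:kkt}, it suffices to count the supports of $u$ over stationary triples. Set
\[
\bar s=\lfloor s\rfloor+1,\qquad\eta=\frac{\gamma(1-\bar\epsilon)}{C_0k^2},\qquad\omega=\frac{2\epsilon}{2\epsilon+\gamma(1-\epsilon)},
\]
and let $\ell$ be the least positive integer with $\omega^\ell\le\eta/4$. Since $\omega$ is bounded away from one, $\ell\le C\log k$. If $s\le\sqrt k$, then also $\omega\le Ck^{-1/4}$, so $\ell\le C$.

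Let $\mathcal P$ consist of the triples with $\mu\in[\mu_1,\mu_1+\delta]$, where $\mu_\gamma\le\mu_1<1$ and $\delta$ is chosen below. Take $D$ from Lemma~\ref{lem:two}, and put
\[
\chi=\mu_1-\epsilon,\qquad H_\mu=(\mu I-\Delta)^{-1},\qquad y=z+\chi u,\qquad W=I-\chi H_{\mu_1}.
\]
Then $\gamma(1-\bar\epsilon)\le\chi\le1$, $\|H_\mu\|\le C$, and $\|W\|\le2\epsilon/(\mu_1+\epsilon)\le\omega$. Also $z=\clip(y)$, and the pattern of $y$ determines $\supp(u)$.

To check (H1), suppose that $(j,\varsigma)$ has margin at most $\eta D$ at two distinct triples with $\mu\le\mu'$. Then $\varsigma z_j\ge1-\eta D$ and $\varsigma u'_j\le\eta D/\chi$. Lemma~\ref{lem:two}, with tolerance $\eta/\chi$, allows at most $\bar s$ such indices $j$. Each contributes only one test, because $\eta D\le\eta(2\sqrt k+1)<1$.

To check (H2), note that \eqref{eq:triple} and $\Delta v_*=0$ give $u+H_\mu z\in\R v_*$. Hence
\[
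y-Wz\in\R v_*+\chi R_\mu z,\qquad R_\mu:=H_{\mu_1}-H_\mu .
\]
Fix $\pi_0=(\mu_0,u_0,z_0)$. The resolvent identity gives $\|R_\mu\|+\|H_\mu-H_{\mu_0}\|\le C\delta$ and
\[
R_\mu z=R_{\mu_0}z_0+(\mu-\mu_0)H_{\mu_0}H_\mu z_0+R_\mu(z-z_0).
\]
So $y-Wz$ is within $C\delta\sqrt k\,D(\pi,\pi_0)$ of $\mathcal L=\chi R_{\mu_0}z_0+\operatorname{span}(v_*,H_{\mu_0}^2z_0)$. Thus (H2) holds for $\delta=\eta/(4C\ell\sqrt k)$.

At most $k^C$ intervals of this length cover $[\mu_\gamma,1)$. By Lemma~\ref{lem:count}, the logarithm of the number of supports is at most
\[
s+C\ell\big(\log k+\log^2(s+2)\big).
\]
If $s\le\sqrt k$, then $\ell\le C$. Otherwise both $\ell$ and $\log k$ are at most $C\log(s+2)$. In either case the bound is at most $s+C\log k+C\log^3(s+2)$.
\end{proof}

\section{Proofs in Section~\ref{sec:lower}}

\subsection{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

We first need a line that meets all complementary cones of a symmetric matrix close to the identity. Lines meeting all cones go back to \citet{murty1978}. We obtain one from the iterated tent map, a device also used by \citet{telgarsky2016}.

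\begin{lemma}\label{lem:fold}
For every $b\ge1$ there are a symmetric $K\in\R^{b\times b}$ and $a,a^0\in\R^b$, with $\|K\|$ and $\|a^0\|$ arbitrarily small, such that the following holds. For each $T\subseteq[b]$ there are $t_T>0$ and nonnegative vectors $u,w$ with
\[
u=t_Ta-a^0+(I+K)w,\qquad\supp(w)=T,\qquad\supp(u)=[b]\setminus T,\qquad\|w\|_\infty<1 .
\]
Moreover, $t_\emptyset<t_{[b]}$.
\end{lemma}

\begin{proof}
For $t\in(1,3)$, let $\phi_1(t)=t-2$ and $\phi_{i+1}(t)=1-2|\phi_i(t)|$. The map $x\mapsto1-2|x|$ sends each of $(-1,0)$ and $(0,1)$ onto $(-1,1)$. So for each $T$ there is $t_T$ at which $\phi=(\phi_1,\dots,\phi_b)$ is positive on $T$ and negative elsewhere. The first coordinate shows that $t_\emptyset<2<t_{[b]}$.

Since $\phi_{i+1}=1+2\phi_i-4(\phi_i)_+$, induction gives $\phi(t)=\bar a^0-t\bar a-L\phi(t)_+$ for fixed vectors $\bar a^0,\bar a$ and a strictly lower triangular $L$. If $P_T$ is the coordinate projection onto $T$, then
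\[
\phi(t_T)=(I+LP_T)^{-1}(\bar a^0-t_T\bar a).
\]
For $\beta>0$, put $\Lambda=\operatorname{diag}(\beta,\beta^2,\dots,\beta^b)$ and
\[
K=\Lambda L\Lambda^{-1}+\Lambda^{-1}L^\top\Lambda,\qquad a=\Lambda\bar a,\qquad a^0=\Lambda\bar a^0 .
\]
As $\beta\to0$, we have $K\to0$, $a^0\to0$, and $L_\beta:=\Lambda^{-1}K\Lambda=L+\Lambda^{-2}L^\top\Lambda^2\to L$. For small $\beta$ and every $T$, the vector $y=\Lambda(I+L_\beta P_T)^{-1}(\bar a^0-t_T\bar a)$ therefore has the same signs as $\phi(t_T)$, and $\|y\|_\infty<1$. It satisfies $y+Ky_+=a^0-t_Ta$. Take $w=y_+$ and $u=(-y)_+$.
\end{proof}

Next we place this small system at the selection threshold. The $2\times2$ block below is an equality case of the Wielandt--Kantorovich inequality \citep{horn2013}.

\begin{lemma}\label{lem:design}
Partition $[k]$ into $S$ and $B$, with $|B|=b\ge1$. Let $P=I$, or let $P=I-vv^\top$ for a unit vector $v$ supported on $S$. Suppose $0<\epsilon<1$ and $b<\epsilon^2\|P\one\|^2$. Then there are a symmetric $\Delta=P\Delta P$ with $\|\Delta\|<\epsilon$, a vector $a$ supported on $B$, and positive numbers $(t_T)_{T\subseteq B}$ with $t_\emptyset<t_B$, such that the following holds for $H=(I-\Delta)^{-1}P$. For each $T$, the system
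\begin{equation}\label{eq:limit}
z_S=\one,\qquad u_B=(t_Ta-Hz)_B,\qquad z_B\in\partial\|u_B\|_1
\end{equation}
has a unique solution. It satisfies $|z_j|<1$ for $j\in T$, and $u_j>0$ for $j\in B\setminus T$.
\end{lemma}

\begin{proof}
We have $P\one=P\one_S+\one_B$, where $P\one_S$ is nonzero and supported on $S$. Define
\[
g_S=\frac{P\one_S}{\|P\one_S\|},\qquad g_B=\frac{\one_B}{\sqrt b},\qquad\tan\varphi=\frac{\sqrt b}{\|P\one_S\|},\qquad0<\varphi<\frac\pi2 .
\]
Then $\sin\varphi=\sqrt b/\|P\one\|<\epsilon$ and $\ip{g_S}\one=\|P\one_S\|$. The matrix
\[
H_0=P+2\tan^2\!\varphi\;g_Sg_S^\top-\tan\varphi\,(g_Sg_B^\top+g_Bg_S^\top)
\]
satisfies $(H_0)_{BB}=I$ and $(H_0\one)_B=0$. On $\operatorname{span}(g_S,g_B)$ it has trace $2\sec^2\varphi$ and determinant $\sec^2\varphi$, hence eigenvalues $1/(1\pm\sin\varphi)$. Its other eigenvalues on the range of $P$ equal one.

Take $K,a,a^0,t_T$ from Lemma~\ref{lem:fold}, indexed by $B$ and extended by zeros. Put
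\[
H=H_0+K+m\,g_S^\top+g_S\,m^\top,\qquad m=\frac{a^0-K\one_B}{\ip{g_S}\one}.
\]
Then $H=PHP$, $H_{BB}=I+K_{BB}$, and $(H\one)_B=a^0_B$. If $K$ and $a^0$ are small enough, the eigenvalues of $H$ on the range of $P$ lie strictly between $1/(1+\epsilon)$ and $1/(1-\epsilon)$. With $H^+$ the pseudoinverse, $\Delta=P-H^+$ therefore has $\|\Delta\|<\epsilon$ and $(I-\Delta)^{-1}P=H$.

The vectors $u,w$ of Lemma~\ref{lem:fold} give the solution $z=\one-w$, $u_B=u$ of \eqref{eq:limit}, with the stated strict inequalities. For any two solutions, monotonicity of the subdifferential gives
\[
0\le\ip{z_B-z'_B}{u_B-u'_B}=-(z_B-z'_B)^\top H_{BB}(z_B-z'_B).
\]
Since $H_{BB}\succ0$, they coincide.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Identify $S_*$ with $[k]$. Apply Lemma~\ref{lem:design} with $S=S_*\setminus B$ and $P=I-vv^\top$, noting that $\|P\one\|^2=k-\|v\|_1^2$. For $\tau>0$, the matrix $Q_\tau=\exp(\tau(av^\top-va^\top))$ is orthogonal. Put
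\[
v_*=Q_\tau v=v+\tau a+O(\tau^2),\qquad\Delta_\tau=Q_\tau\Delta Q_\tau^\top,\qquad\Sigma=I+\lambda(v_*v_*^\top+\Delta_\tau),
\]
and extend $\Sigma$ by the identity outside $S_*$. Assumption~\ref{as:model} holds, since $\epsilon\lambda\le1$. Set
\[
r_T=\frac{\lambda\tau}{t_T\sqrt{1+\lambda}},
\]
so that $r_B<r_\emptyset$.

Fix $T$ and let $\tau\to0$. Then $F(r_T)\to\sqrt{1+\lambda}$, so $r_T$ is eventually $\gamma$-informative and less than $r_0$. Let $\widehat v$ be any robust component at $r_T$, with its sign and $\sigma,\mu,\theta,z$ as in Lemma~\ref{lem:kkt}. We have $\sigma\to\sqrt{1+\lambda}$, $\mu\to1$, and $\tau/\theta\to t_T$. Since $\mu\le\epsilon+(1-\epsilon)\ip{\widehat v}{v_*}^2$, we also have $\widehat v\to v$. Thus eventually $\widehat v_S>0$ and $z_S=\one$.

Projecting the stationarity equation onto $v_*^\perp$ gives
\[
\frac{\widehat v}\theta=\frac{\ip{\widehat v}{v_*}}\theta\,v_*-(\mu I-\Delta_\tau)^{-1}(I-v_*v_*^\top)z .
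\]
Since $v_B=0$, it follows that $\widehat v_B/\theta=(t_Ta-Hz)_B+o(1)$. The pair $(z,\widehat v_B/\theta)$ is therefore bounded. The subdifferential has a closed graph, so every limit point solves \eqref{eq:limit}. By uniqueness, the pair converges to the solution in Lemma~\ref{lem:design}. Hence, for small $\tau$, we have $|z_j|<1$ on $T$ and $\widehat v_j>0$ on $B\setminus T$. This means that $\supp(\widehat v)=S_*\setminus T$. The choice of $\widehat v$ was arbitrary and there are finitely many $T$, so one small $\tau$ works for all of them.

For the last assertion, choose $v$ positive on $S$ and close to a coordinate vector, so that $\|v\|_1$ is close to one.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:strongweak}}\label{app:strongweak}

\begin{proof}
Let $b=\lfloor\delta^2k/16\rfloor$; we may assume $b\ge1$. Let $S_*=\supp(v_0)$, and let $B$ consist of $b$ of the $k-k_1$ weak features. Obtain $v$ from $v_0$ by zeroing $B$ and normalizing. Then
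\[
\|vv^\top-v_0v_0^\top\|^2=\|(v_0)_B\|^2\le\frac bk\le\frac{\delta^2}{16},\qquad
\|v\|_1^2\le\frac{16}{15}\Big(\frac1{10}+\frac1{\sqrt2}\Big)^2k<0.7k .
\]
With $\epsilon=\delta/2$, we get $\epsilon^2(k-\|v\|_1^2)>0.075\,\delta^2k>b$. Apply Theorem~\ref{thm:lower} with $\|v_*v_*^\top-vv^\top\|\le\delta/4$. The resulting $\Sigma$ is within $\lambda(\delta/4+\delta/4+\epsilon)=\delta\lambda$ of $I+\lambda v_0v_0^\top$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:binding}}\label{app:binding}

\begin{proof}
Let $a_j=2^j$ for $2\le j\le d$, and write $a(T)=\sum_{j\in T}a_j$. For small $\beta,\tau>0$, put $w=\one+\beta a$, $G=I+\beta aa^\top$, and
\[
\Sigma=I+\lambda\Gamma,\qquad\Gamma=\begin{pmatrix}1&\tau w^\top\\ \tau w&-\beta aa^\top\end{pmatrix}.
\]
This matrix is positive definite and arbitrarily close to $I+\lambda e_1e_1^\top$. Fix $T\subseteq\{2,\dots,d\}$ of size $k-1$, and define
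\[
\varrho=1-1/a(T)\in(0,1),\qquad\Phi(u)=2\ip wu-u^\top Gu-2\varrho\|u\|_1 .
\]
Let $|T'|=k-1$. For small $\beta$, the vector $G_{T'T'}^{-1}(w-\varrho\one)_{T'}$ is positive, so it is the unique maximizer of $\Phi$ among vectors supported in $T'$. Its value is
\[
(k-1)(1-\varrho)^2+\beta\Big[1-\Big(1-\frac{a(T')}{a(T)}\Big)^2\Big]+O(\beta^2).
\]
The subset sums are distinct. We can therefore fix $\beta$ so that, for every $T$, the corresponding $\Phi$ has a unique $(k-1)$-sparse maximizer, with support $T$.

Now take $r=\lambda\tau\varrho/\sqrt{1+\lambda}$. Write a robust component as $v=(v_1,\tau u)$ with $v_1\ge0$. Comparison with $e_1$ gives
\[
1\le v^\top\Gamma v=1+\tau^2(2v_1\ip wu-u^\top Gu),
\]
so $\|u\|\le2\|w\|$. This ball also contains the sparse maximizer of $\Phi$. On it, $v_1=1-O(\tau^2)>0$, so feasibility means that $u$ is $(k-1)$-sparse. Uniformly on the ball, the objective in \eqref{eq:main} equals
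\[
\sqrt{1+\lambda}-r+\frac{\lambda\tau^2}{2\sqrt{1+\lambda}}\,\Phi(u)+O(\tau^3).
\]
As $\tau\to0$, the vector $u$ thus converges to the sparse maximizer of $\Phi$, and eventually $\supp(v)=\{1\}\cup T$. One small $\tau$ works for all $T$ and ensures $r<r_0$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lasso}}\label{app:lasso}

\begin{proof}
We use Lemma 2 of \citet{mairal2012} and its proof: when $A$ has full column rank, the path is unique, continuous and piecewise linear, and it is linear between any two penalties with the same sign vector. After rescaling, $G=A^\top A$ satisfies $\|G-I\|\le\epsilon$. Let $x_{\rm ls}=G^{-1}A^\top y_0$ and $u=x/\vartheta$. The optimality condition is
\begin{equation}\label{eq:lassokkt}
u=x_{\rm ls}/\vartheta-G^{-1}z,\qquad z\in\partial\|u\|_1 .
\end{equation}

\textbf{Lower bound.} If $\epsilon^2k\le1$, the bound is trivial. Otherwise apply Lemma~\ref{lem:design} with $P=I$ and $b=\lceil\epsilon^2k\rceil-1$. Take $G=I-\Delta$, $A=G^{1/2}$, and $y_0=Ax_{\rm ls}$, where $x_{\rm ls}=a+R\one_S$ and $R$ is large. At $\vartheta=1/t_T$, the solution of \eqref{eq:limit} extends to a solution of \eqref{eq:lassokkt} with $u_S>0$. Its support is $[k]\setminus T$. By continuity and the strict inequalities in Lemma~\ref{lem:design}, this support persists on an open interval of penalties. One linear segment cannot have different supports on two open intervals, so there are at least $2^b$ segments.

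\textbf{Upper bound.} It suffices to count sign vectors. Apply Lemma~\ref{lem:count} to the set of penalties, with
\[
y=z+(1-\epsilon)u,\qquad W=I-(1-\epsilon)G^{-1},\qquad D=\|z-z'\| .
\]
Here $\|W\|\le2\epsilon/(1+\epsilon)$. By \eqref{eq:lassokkt}, $y-Wz\in\R x_{\rm ls}$, so (H2) holds with zero error.

For (H1), take $\vartheta>\vartheta'$ and put
\[
t=1-\frac{\vartheta'}\vartheta,\qquad w=\frac{x'-x}{\vartheta t},\qquad\zeta=Gw=\frac{\vartheta z-\vartheta'z'}{\vartheta t}=z'+\frac{z-z'}t .
\]
Monotonicity gives $w_j(z_j-z'_j)\le0$, hence $w_j\zeta_j\le|w_j|$. Summing gives $(1-\epsilon)\|w\|\le\sqrt k$, so $D\le C\sqrt k\,t$. Let $e=\eta D/((1-\epsilon)t)$. Choosing $\eta=1/(Ck^2)$ with $C$ large ensures that $e\le1/(4k)$ and $\eta D<1$.

Let $B$ be the set of indices with a test $(j,\varsigma)$ of margin at most $\eta D$ at both penalties. Each index has at most one such test. For $j\in B$ we have $\varsigma z_j\ge1-et$, $\varsigma x_j\ge0$ and $\varsigma x'_j\le\vartheta et$. Therefore $\varsigma\zeta_j\ge1-e$ and $\varsigma w_j\le e$. Define
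\[
Z_j=(1-\epsilon^2)\big[(\zeta_j-w_j)^2-\epsilon^2w_j^2\big]=\big(\zeta_j-(1-\epsilon^2)w_j\big)^2-\epsilon^2\zeta_j^2 .
\]
Since $\|\zeta-w\|\le\epsilon\|w\|$, we have $\sum_jZ_j\le0$. Every $Z_j$ is at least $-\epsilon^2$. This is clear if $|\zeta_j|\le1$; otherwise $w_j\zeta_j\le|w_j|$ forces $w_j\zeta_j\le0$, and then $Z_j\ge0$. For $j\in B$,
\[
Z_j\ge(1-\epsilon^2)(\zeta_j^2-2\zeta_jw_j)\ge(1-\epsilon^2)(1-e)(1-3e)\ge1-\epsilon^2-4e .
\]
Summing over all $j$ gives $|B|\le\epsilon^2k+4ek\le\epsilon^2k+1$. Thus (H1) holds with $\bar s=\lfloor\epsilon^2k\rfloor+1$.

As in the proof of Theorem~\ref{thm:count}, we may take $\ell\le C$ when $\epsilon^2k\le\sqrt k$, and $\ell\le C\log k$ in general. Lemma~\ref{lem:count} then gives the stated bound.
\end{proof}

\end{document}
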